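# One Number Is Enough: Curvature Decides When Solver-Aware Warm Starts Beat Regression Near Voltage Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

A warm start model for AC power flow can be trained to predict the solution or to minimize the Newton-Raphson iteration count. We show that near voltage collapse, the curvature of the solvability boundary decides whether the second objective is more powerful. With $n$ unknowns and a positively curved boundary, saving $j$ iterations on all nearby snapshots takes $\Theta(2^{(n-1)j})$ stored warm starts, as many as approximating the solution does. With one direction of negative curvature, $O(2^{nj/2})$ suffice. Under an open condition that we call trapping, the dimension disappears from the exponent and $O(j2^j)$ suffice. A model that outputs a single number then attains tolerance $\tau$ in $\lceil\log_2\log_2(1/\tau)\rceil$ iterations, up to and including collapse. Regression with the same output dimension needs $\log_2(1/\tau)-O(1)$ iterations there. Every collapse point with a negative curvature becomes trapping after an explicit change of variables, and trapping also occurs for power networks in ordinary polar coordinates.

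## 1 Introduction

Grid operators solve the AC power flow (ACPF) problem many times on one network with changing injections, usually by the Newton-Raphson (NR) method. The expensive snapshots lie near voltage collapse, where the Jacobian becomes singular. At a simple singular root, NR typically only halves its error at each step (Reddien, 1978; Griewank, 1980), and nearly singular roots inherit this slow phase (Decker and Kelley, 1985).

Learned warm starts aim to shorten the computation. Sambharya et al. (2024) train them through the solver for fixed-point algorithms. For ACPF, Bose, Hilmarsson and Suri (2026) argue that the direction of the warm start error matters more than its size, and they finetune on the iteration count. Their measured savings over supervised finetuning are below one iteration on converged runs. This leaves open whether the better objective can ever give a large gain.

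Three gaps in the literature stand in the way of an answer.

1. **The two objectives have not been separated.** The directional bound of Bose et al. degenerates at collapse outside a measure-zero set of directions. It does not say whether a model of limited capacity can exploit that set.
2. **Exceptional starting points have been studied one root at a time.** Yamagishi (2003) found a Cantor family of curves along which NR converges quadratically to a generic double root in $\mathbb C^2$. His mechanism is the closest precedent for ours. A warm start model needs real starting points in any dimension that serve an open set of snapshots, and these need not exist.
3. **Known memory bounds grow exponentially with dimension.** For projected gradient descent on strongly convex problems, Pan et al. (2026) prove tight worst-case bounds on the number of stored solutions. The parameter dimension appears in the exponent.

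Our contributions address these gaps.

1. **An exponential separation.** At a trapping collapse point, one fixed line contains a quadratically convergent warm start for every nearby solvable snapshot (Theorem 3.1). Regression onto a line, or onto a much larger subspace, saves only a constant number of iterations (Theorem 3.2).
2. **The price of an iteration.** We show that one saved iteration costs exactly $n-1$, $n/2$ or $1$ bits of warm start information in three open regimes (Theorem 4.2). Convexity of the solvable set is the only obstruction that a change of variables cannot remove (Corollary 4.3).
3. **Realization in power networks.** Both extremes occur in arbitrarily large networks. Any network that exhibits Braess's paradox between two generators becomes trapping when an arbitrarily weak tie is added (Proposition 5.1).

**Notation.** Norms are Euclidean. Constants $c,C>0$ may depend on the network, the collapse point and the fixed neighborhoods below. They never depend on the snapshot, the tolerance or $j$. We write $a\asymp b$ for $cb\le a\le Cb$. A quadratic form and its symmetric bilinear form share a symbol.

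## 2 Background

### 2.1 AC Power Flow

Fix the network and its voltage setpoints. Let $x\in\mathbb R^n$, $n\ge3$, collect the free angles and magnitudes, and let $F(x)$ be the corresponding injections. A snapshot is a vector $D\in\mathbb R^n$ of specified injections, and ACPF is the equation $F(x)=D$. Sections 3 and 4 hold for every smooth $F$.

Let $J$ and $H$ be the Jacobian and Hessian of $F$ at a collapse point $x_c$. We assume that this point is a fold, the generic form of collapse (Dobson, 1992).

**(A1)** The kernel of $J$ is spanned by one vector $w$, and a left null vector $\ell$ satisfies $\ell^\top H[w,w]=2$.

Let the columns of $Y$ be a basis of $\{v:\ell^\top H[w,v]=0\}$, and put $u=\frac12H[w,w]$. The vector $u$ and the columns of $JY$ form a basis of $\mathbb R^n$. We may therefore write
$$
\tfrac12H[tw+Yy,\ tw+Yy]=B(t,y)\,u+JY\,Q(t,y),\qquad B(t,y)=t^2+q(y).
$$
This defines a quadratic form $q$ on $\mathbb R^{n-1}$ and a quadratic map $Q:\mathbb R^n\to\mathbb R^{n-1}$.

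The snapshot $F(x_c)+au+JYb$ is locally solvable exactly when $a\ge q(b)+O(\|b\|^3)$. Thus $q$ is the curvature form of the solvability boundary (compare Dobson, 1993), and its signature does not depend on the state coordinates. If $q$ is nondegenerate, the solvable set is locally convex exactly when $q\succ0$. Both convex and nonconvex solvable sets occur (Hiskens and Davy, 2001; Dymarsky and Turitsyn, 2018).

### 2.2 NR Method Near a Collapse Point

Near $x_c$, the singular states form a hypersurface $S$ transverse to $w$. Orient $w$ toward the side containing the operating solutions. Fix a sufficiently small ball $U$ about $x_c$, and then a sufficiently small $R>0$.

Let $\mathcal Z$ be the set of states within distance $R$ of $x_c$ that lie on $S$ or on its operating side. Each snapshot $D\in\mathcal D=F(\mathcal Z)$ has a unique solution $x^*\in\mathcal Z$. Let $\sigma$ be the smallest singular value of the Jacobian at $x^*$. Appendix A verifies these facts and the description of the solvable set.

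NR is always the undamped iteration. For $0<\tau\le\frac12$, let $k(x_0,\tau)$ be the first $k$ with $\|x_k-x^*\|\le\tau$. The count is infinite if the run leaves $U$ or becomes undefined before then. Our benchmark is
$$
k_{\rm cold}=\log_2L,\qquad L=\frac{\log(1+\sigma/\tau)}{\sigma}\in\Big[\frac1{\sigma+\tau},\frac1\tau\Big],
$$
with $L=1/\tau$ when $\sigma=0$. Up to an additive constant, this is the cost of starting at a fixed small distance from $x^*$ along $w$ (Lemma A.2).

## 3 One-Dimensional Warm Starts and the Failure of Regression

At collapse, one NR step acts on the error $e=(t,y)$ roughly as
$$
t'\approx \frac{B(e)}{2t},\qquad y'\approx Q(e).
$$
The step is quadratic only when $e$ is close to the *null cone* $\{B=0\}$. A slight change in $t$ then adjusts $t'$ freely while barely moving $y'$. So the next error can be steered back onto the null cone provided that $q(Q(e))<0$. The following condition allows this to be repeated forever.

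**(A2) Trapping.** There is a closed cone $K\ne\{0\}$ in $\mathbb R^{n-1}$ such that every nonzero $y\in K$ satisfies
$$
q(y)<0\qquad\text{and}\qquad Q\big(\sqrt{-q(y)},\,y\big)\in\operatorname{int}K .
$$

The cone need not be convex, and the condition is open. It holds if $q\prec0$, with $K=\mathbb R^{n-1}$. It also holds if $B$ is indefinite and $q\circ Q<0$ on nonzero null vectors, with $K=\{q(y)\le-\beta\|y\|^2\}$ for small $\beta>0$.

**Theorem 3.1 (One number is enough).** *Under (A1) and (A2), there are a state $\bar x$ and a continuous function $\varphi:\mathcal D\to\mathbb R$ such that the warm start*
$$
x_0(D)=\bar x+\varphi(D)\,w
$$
*has the following properties.*

*(a) For every $D\in\mathcal D$, including those with $\sigma=0$, we have $\|x_0(D)-x^*\|\ge c$, and yet*
$$
\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^2,\qquad k(x_0(D),\tau)\le\lceil\log_2\log_2(1/\tau)\rceil .
$$

*(b) There is a constant $C_0$ such that the following holds for all small $\epsilon$. If $\max(\sigma,\tau)\le\epsilon$, every start $\hat x$ within distance $\epsilon$ of $x_0(D)+C_0\epsilon w$ satisfies*
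$$
k(\hat x,\tau)\le k_{\rm cold}-\log_2(1/\epsilon)+\log_2\log_2(1/\epsilon)+C .
$$

Part (b) shows that infinite precision is unnecessary. Predicting one continuous scalar to accuracy $\epsilon$, with a fixed bias, saves almost $\log_2(1/\epsilon)$ iterations. The state error can meanwhile stay bounded away from zero.

A network with a linear output layer takes values in an affine subspace $\mathcal A$, whose dimension is at most the width of its last hidden layer. With unlimited capacity before that layer, least-squares regression returns the point of $\mathcal A$ nearest to $x^*$. An optimal $\mathcal A$ passes through the mean solution, so it comes within distance $R$ of $x_c$.

**Theorem 3.2 (Regression saves only a constant).** *Assume (A1). Let $\mathcal A$ be an affine subspace within distance $R$ of $x_c$, with $2\dim\mathcal A<\operatorname{rank}q$. Let $0<\sigma_0\le R^2$, and draw $x^*$ uniformly from the part of $\mathcal Z$ where $\sigma\le\sigma_0$. With probability at least $0.99$, the point $x_0\in\mathcal A$ nearest to $x^*$ satisfies*
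$$
k(x_0,\tau)\ge k_{\rm cold}-C\qquad\text{for all }\tau .
$$
*The constant does not depend on $\mathcal A$ or $\sigma_0$.*

Take $\sigma\le\tau$ at a trapping point with $\operatorname{rank}q\ge3$. The same class of models then needs $\log_2(1/\tau)-O(1)$ iterations under the distance loss, and $\log_2\log_2(1/\tau)+O(1)$ under the iteration loss.

## 4 The Price of an Iteration

Say that a finite library of warm starts *saves $j$ iterations* if, whenever $D\in\mathcal D$ and $\max(\sigma,\tau)\le4^{-j}$, some member has $k(x_0,\tau)\le k_{\rm cold}-j$. The restriction selects snapshots hard enough to have $j$ iterations to spare. Let $M(j)$ be the least size of such a library.

Then $\log_2M(j)$ is the number of bits that any predictor must pass to the solver. Equivalently, $M(j)$ is the number of parallel NR runs needed when there is no predictor. All statements about $M(j)$ are for large $j$.

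A *null chain* of length $m$ is a sequence $e_i=(t_i,y_i)$, $0\le i<m$, with
$$
e_0\ne0,\qquad B(e_i)=0,\qquad y_{i+1}=Q(e_i)\quad(i+1<m).
$$
It is *strict* if every $t_i\ne0$. The empty chain counts as strict.

**Theorem 4.1 (Null chains measure the value of direction).** *Assume (A1), and fix $m\ge0$.*

*(a) If there is no null chain of length $m+1$, then every warm start satisfies*
$$
k(x_0,\tau)\ge k_{\rm cold}-2^m\log_2\frac1{\|x_0-x^*\|}-C,
$$
*and $M(j)\ge c\,2^{\,j(n-1)/2^m}$.*

*(b) If there is a strict null chain of length $m$, then $M(j)\le C\,2^{\,j(1+(n-2)/2^m)}$.*

When a longest chain is strict, the two exponents differ by less than one bit per iteration. In three open regimes we determine the exponent exactly.

**Theorem 4.2 (Exact prices).** *Assume (A1), and let $q$ be nondegenerate.*

*(a) If $q\succ0$, then $M(j)\asymp2^{(n-1)j}$. If $F$ is also quadratic, this and Theorem 4.1(a) with $m=0$ hold with $U=\mathbb R^n$.*

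*(b) If $B$ is indefinite and $q\circ Q>0$ on nonzero null vectors, then $M(j)\asymp2^{nj/2}$.*

*(c) If $B$ is indefinite and $q\circ Q<0$ on nonzero null vectors, then $j^{-C}2^j\le M(j)\le Cj\,2^j$.*

A library that approximates every solution in question to within $2^{-j}$ already needs order $2^{(n-1)j}$ members. In case (a), exploiting direction therefore gains only a constant factor. Quadratic $F$ covers the rectangular form of ACPF.

**Corollary 4.3 (Convexity is the only obstruction).** *Assume (A1), and let $q$ be nondegenerate. The following are equivalent.*

1. *The solvable set is not locally convex at $F(x_c)$.*
2. *In all smooth state coordinates, $M(j)=O(2^{nj/2})$.*
3. *In some smooth state coordinates, $\log_2M(j)=j+O(\log j)$.*
4. *In some smooth state coordinates, one fixed segment contains, for every $D\in\mathcal D$, a start with $k(x_0,\tau)\le\lceil\log_2\log_2(1/\tau)\rceil$ for all $\tau$.*

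## 5 Example Networks

The examples below use ordinary polar coordinates. At a PV bus $i$, let $\ell_i$ be the entry of $\ell$ for its active power equation, and set $\ell_i=0$ at the slack bus. Call two PV or slack buses, labeled $1$ and $2$, a *Braess pair* if
$$
(\ell_1-\ell_2)\sin(\theta_1-\theta_2)>0\qquad\text{at }x_c .
$$
A weak lossless line between them raises $\ell^\top F$ and so shrinks the solvable set near $F(x_c)$. This is the power grid form of Braess's paradox (Witthaut and Timme, 2012).

**Proposition 5.1 (Both extremes occur).**

*(a) Consider a connected inductive network without losses or shunts, whose non-slack buses are PQ and induce a connected subgraph. Follow a path of states with zero angles and positive magnitudes from the flat state. The first singular state satisfies (A1) and has $q\succ0$.*

*(b) For every $n\ge4$, some lossless ring of one slack bus and $n$ PV buses has a collapse point that satisfies the hypotheses of Theorem 4.2(c). It is joined to the flat state by nonsingular states.*

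*(c) Let any network have a collapse point with (A1) and a Braess pair. Join the pair through a new PV bus by two suitably proportioned lossless lines. If the lines are weak enough, the enlarged network has a trapping collapse point. Its state on the old buses tends to $x_c$ as the lines weaken.*

Part (c) applies widely. If some PV bus has $\ell_1\ne0$, attach a pendant PV bus to the slack bus. It has $\ell_2=0$ and a freely chosen angle, so it can be made to form a Braess pair with the first. Two weakly connected generators thus make any such collapse point trapping.

## 6 Conclusion

Near voltage collapse, training on the iteration count can be exponentially better than regression for the same model class. Where the boundary is positively curved, a warm start must be accurate to be fast. Where it is trapping, one number can replace an accurate prediction of the whole state.

The results are local, and their constants depend on the network. They bound the information passed to the solver, not the cost of learning or evaluating $\varphi$. The exact price when $q\circ Q$ changes sign on the null cone remains open.

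## References

- S. Bose, H. Hilmarsson and D. Suri. Newton's Lantern: A reinforcement learning framework for finetuning AC power flow warm start models. arXiv:2605.11102, 2026.
- D. W. Decker and C. T. Kelley. Expanded convergence domains for Newton's method at nearly singular roots. *SIAM J. Sci. Stat. Comput.* 6, 1985.
- I. Dobson. Observations on the geometry of saddle node bifurcation and voltage collapse in electrical power systems. *IEEE Trans. Circuits Syst. I* 39, 1992.
- I. Dobson. Computing a closest bifurcation instability in multidimensional parameter space. *J. Nonlinear Sci.* 3, 1993.
- A. Dymarsky and K. Turitsyn. Convexity of solvability set of power distribution networks. arXiv:1803.11197, 2018.
- A. Griewank. Starlike domains of convergence for Newton's method at singularities. *Numer. Math.* 35, 1980.
- I. A. Hiskens and R. J. Davy. Exploring the power flow solution space boundary. *IEEE Trans. Power Syst.* 16, 2001.
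- S. Pan, Z. Shen, A. Castellano and E. Mallada. The power of memory: Memory–computation tradeoffs in semi-amortized parametric optimization. arXiv:2612.17997, 2026.
- G. W. Reddien. On Newton's method for singular problems. *SIAM J. Numer. Anal.* 15, 1978.
- R. Sambharya, G. Hall, B. Amos and B. Stellato. Learning to warm-start fixed-point optimization algorithms. *J. Mach. Learn. Res.* 25, 2024.
- D. Witthaut and M. Timme. Braess's paradox in oscillator networks, desynchronization and power outage. *New J. Phys.* 14, 2012.
- Y. Yamagishi. On the local convergence of Newton's method to a multiple root. *J. Math. Soc. Japan* 55:897–908, 2003.

## A The NR Step Near a Fold

In the appendices we write $z$ for $x^*$. The symbol $O_p$ denotes a smooth function of $(z,e)$ that vanishes to order $p$ at $e=0$. The symbol $o(1)$ denotes a quantity that tends to zero uniformly with the radius of $U$. Auxiliary constants are fixed before $U$ and $R$ are shrunk.

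**Lemma A.1 (Normal form).** *There are a smooth function $s(z)$ and smooth invertible matrices $T_z$, with $T_{x_c}=[w\ \ Y]$, such that the following hold. The set $S=\{s=0\}$ is tangent at $x_c$ to the range of $Y$, and $s\asymp\sigma$ on $\mathcal Z$. In the coordinates $e=(t,y)=T_z^{-1}(x-z)$, the NR step is defined exactly when $d\ne0$ and is given by*
$$
d\,t'=B_z(e)+O_3,\qquad d=2(s+t)+O_2,\qquad y'=Q_z(e)+O_3+O_1t'. \tag{1}
$$
*Here $B_z=t^2+q_z(y)$ and $Q_z$ are quadratic in $e$, smooth in $z$, and equal to $B$ and $Q$ at $z=x_c$.*

*Proof.* Let $J_z,H_z$ be the derivatives of $F$ at $z$. Solve $J_zw_z=sH_z[w_z,w_z]$ for $s\in\mathbb R$ and $w_z\in w+\operatorname{range}Y$. The implicit function theorem applies because $[u\ \ JY]$ is invertible.

The matrix $J_z-sH_z[w_z,\cdot]$ has corank one. Let $\ell_z$ be its left null vector, normalized by $\ell_z^\top u_z=1$, where $u_z=\frac12H_z[w_z,w_z]$. Let $Y_z$ be a smooth basis of $\ker\ell_z^\top H_z[w_z,\cdot]$ extending $Y$. Then $\ell_z^\top J_zY_z=0$. With $T_z=[w_z\ \ Y_z]$, Taylor's formula gives
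$$
G(e):=[u_z\ \ J_zY_z]^{-1}\big(F(z+T_ze)-F(z)\big)=\big(2st+B_z(e),\ y+Q_z(e)\big)+O_3. \tag{2}
$$
Hence $|s|\asymp\sigma$. Differentiating the equation for $s$ at $x_c$ gives $ds(v)=\frac12\ell^\top H[w,v]$, which proves the claims about $S$.

NR is invariant under these linear changes, so $G'(e)e'=G'(e)e-G(e)=(B_z(e),Q_z(e))+O_3$. The last $n-1$ rows give the formula for $y'$. The first row is $(2s+2t+O_2)t'+O_1y'=B_z(e)+O_3$, and eliminating $y'$ gives (1). ∎

Two facts from Section 2 follow from (2).

- At $z=x_c$, use the second block $b$ of $G$ as a coordinate in place of $y$. The first block becomes $t^2+q(b)+O(\|(t,b)\|^3)$, whose minimum in $t$ is $q(b)+O(\|b\|^3)$.
- A small nonzero root of $G$ has $y=O(t^2)$ and $t=-2s(1+o(1))$, so it lies strictly on the other side of $S$. Thus $F$ is a homeomorphism from the compact set $\mathcal Z$ onto $\mathcal D$.

Write $r=\|e\|$. To compare two steps, let $\Delta$ denote a quantity minus its tilded counterpart, and put $\varrho=\max(r,\tilde r)$ and $\delta=\|z-\tilde z\|$. If $|\tilde t'|\le\varrho$, subtracting two copies of (1) gives
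$$
\begin{aligned}
d\,\Delta t'+\tilde t'\Delta d&=(t+\tilde t)\Delta t+q_z(y+\tilde y,\Delta y)+O\big(\varrho^2(\|\Delta e\|+\delta)\big),\\
\Delta d&=2\Delta s+2\Delta t+O\big(\varrho(\|\Delta e\|+\delta)\big),\\
\|\Delta y'\|&\le C\varrho\,(\|\Delta e\|+|\Delta t'|+\delta).
\end{aligned} \tag{3}
$$

The next lemma is a uniform version of the classical halving law.

**Lemma A.2 (Halving).** *Fix $0<\beta\le\frac12$, and write $k=k(x_0,\tau)$.*

*(a) If $|B_z(e_0)|\ge\beta r_0^2$, then $2^k\ge c\,r_0L$.*

*(b) If $B_z(e_0)\ge\beta r_0^2$, $t_0\ge\beta r_0$, $\max(s,\tau)\le r_0/\beta$, and $r_0$ is small enough, then $2^k\le Cr_0L$.*

*Proof.* Suppose $|B_z(e)|\ge\beta r^2>0$. By (1), $|t'|\ge cr^2/(s+r)$, and hence $r\le C(s+|t'|)$. It follows that
$$
\|y'\|\le C(r^2+r|t'|)\le C(s+|t'|)|t'|.
$$
So $B_z(e')\ge r'^2/2$, and the argument repeats. At every index $i\ge1$, the numerator in (1) is therefore $t_i^2(1+O(s+|t_i|))$.

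Put $\lambda_a(v)=a^{-1}\log(1+av)$, with $\lambda_0(v)=v$. Then $L=\lambda_\sigma(1/\tau)$, $\lambda_a(v)\le v$, and
$$
\lambda_a(2v+av^2)=2\lambda_a(v).
$$
By concavity, scaling $a$ or $v$ by a constant changes $\lambda_a(v)$ by at most a constant factor. Let $\mu_i=1/|t_i|$.

(a) For $i\ge1$,
$$
\mu_{i+1}\le(2\mu_i+2s\mu_i^2)\big(1+C(s+1/\mu_i)\big)\le2\mu_i+C_1+C_1s\mu_i^2 .
$$
So $v_i=\mu_i+C_1$ satisfies $v_{i+1}\le2v_i+C_1sv_i^2$. The lower bound on $|t_1|$ extends this to $i=0$ if we set $v_0=C/r_0$ with $C$ large. At termination $v_k\ge c/\tau$. Thus $cL\le\lambda_{C_1s}(v_k)\le2^kv_0$.

(b) Now $0<t_1\le Cr_0$, and $0<t_{i+1}\le\frac23t_i$ for $i\ge1$, so the run stays in $U$. For $i\ge1$,
$$
\mu_{i+1}\ge(2\mu_i+2s\mu_i^2)\big(1-C(s+1/\mu_i)\big)\ge2\mu_i-C_1+s\mu_i^2 .
$$
So $v_i=\mu_i-C_1$ satisfies $v_{i+1}\ge2v_i+sv_i^2$. Since $s\le r_0/\beta$, this gives $\lambda_s(v_i)\ge2^{i-1}\lambda_s(v_1)\ge c2^i/r_0$. The run has ended once $v_i\ge C/\tau$, which holds when $i\ge1$ and $2^i\ge Cr_0L$. Finally, $r_0L\ge r_0/(\sigma+\tau)\ge c$, so the requirement $i\ge1$ costs only a constant factor. ∎

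## B Proof of Theorem 3.1

We treat trapping and finite chains together. Write $\chi(y)=\sqrt{-q(y)}$. Suppose that we have $1\le m\le\infty$, closed cones $K_i$ and signs $\varsigma_i$ for $i<m$, and $\beta>0$, such that every unit vector $y\in K_i$ satisfies:

- $q(y)\le-\beta$;
- if $i+1<m$, the ball of radius $\beta$ about $Q(\varsigma_i\chi(y),y)$ lies in $K_{i+1}$.

Under (A2), compactness gives such data with $m=\infty$, $K_i=K$ and $\varsigma_i=+1$. For a strict chain of length $m$, take $\varsigma_i=\operatorname{sign}t_i$ and choose narrow cones about the rays through $y_{m-1},\dots,y_0$, in that order.

For a small fixed $\omega>0$, define
$$
P_i=\{(t,y):y\in K_i,\ |t-\varsigma_i\chi(y)|\le\omega\|y\|\}.
$$
A *crossing* of $P_i$ is a path in $P_i$ joining the two faces $t-\varsigma_i\chi(y)=\pm\omega\|y\|$.

The *reference map* is (1) in the trapping case. In the finite case it is (1) with the explicit $s$ in $d$ replaced by $0$. In both cases we let it fix $e=0$.

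**Lemma B.1 (Staying near the null cone).** *Every crossing of $P_0$ that is close enough to the origin and avoids it contains a point $\tilde e_0$ whose reference orbit satisfies*
$$
\tilde e_i\in P_i,\qquad \tilde r_{i+1}\le C\tilde r_i^2\qquad(i<m). \tag{4}
$$
*In the finite case, we also have $\tilde r_{i+1}\ge c\tilde r_i^2$ for $i+1<m$, together with $\tilde t_m\ge\tilde r_m/2$ and $B_z(\tilde e_m)\ge0$.*

*Proof.* On $P_i\setminus\{0\}$ we have $\varsigma_it\asymp\|y\|\asymp r$ and $cr\le\varsigma_id\le C(s+r)$. So the reference map satisfies $r'\le Cr$ and is continuous on $P_i$, jointly with $z$.

Since $B=(t-\chi)(t+\chi)$, the numerator in (1) has opposite signs on the two faces, with size at least $c\omega r^2$. At the ends of a crossing that avoids $0$, the ratio $t'/\|y\|^2$ therefore has opposite signs and size at least $c\omega/(s+r)$. For any fixed $A$ and small $U$, there is thus a subpath on which this ratio runs from $-A$ to $A$ without leaving $[-A,A]$. On that subpath, with $\hat y=y/\|y\|$,
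$$
y'/\|y\|^2=Q(\varsigma_i\chi(\hat y),\hat y)+O(\omega)+o(1).
$$
Make the error terms smaller than $\beta/2$. Then $\|y'\|\le C_2\|y\|^2$ with $C_2$ independent of $A$, and $y'\in K_{i+1}$ if $i+1<m$. Take $A=C_2(2+\max_{\|y\|=1}|q(y)|^{1/2})$.

If $i+1<m$, both functions $f_\pm=t'-\varsigma_{i+1}\chi(y')\mp\omega\|y'\|$ go from negative to positive along the subpath. Cut it at the first zero of $f_+$ and at the last zero of $f_-$ up to that point. The image of this piece is a crossing of $P_{i+1}$.

If that image contains $0$, its preimage gives the required orbit. Otherwise repeat. The parameter intervals are compact and nested, and any common point satisfies (4).

In the finite case $K_{i+1}\ne\mathbb R^{n-1}$, so the ball condition forces $\|Q(\varsigma_i\chi(\hat y),\hat y)\|\ge\beta$. Hence $\|y'\|\ge\beta\|y\|^2/2$ for $i+1<m$. At the last step, choose the point where $t'=A\|y\|^2$. ∎

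**Lemma B.2 (A forward bias gives robustness).** *There are constants $\Gamma\ge1$ and $c_0>0$ with the following property. Let $h\ge\max(s,\tau)$ be small, and let $p$ be the first index with $\tilde r_p\le\Gamma h$ on an orbit from Lemma B.1. In the finite case, assume $p=m$. Then every NR run with $\|e_0-\tilde e_0-(h,0)\|\le c_0h$ has $2^k\le C2^phL$.*

*Proof.* Suppose that $i<p$ and $\|\Delta e_i\|\le2h$. Then $d=2\tilde t_i(1+O(\tilde r_i+h/\tilde r_i))\ne0$ and $\Delta d=O(h)$. By (3) and (4),
$$
|\Delta t_{i+1}-\Delta t_i|\le C\|\Delta y_i\|+Ch(\tilde r_i+h/\tilde r_i),\qquad\|\Delta y_{i+1}\|\le C\tilde r_ih .
$$
Since $\tilde r_{i+1}\le\tilde r_i/2$, we have $\sum_{i<p}(\tilde r_i+h/\tilde r_i)\le2\tilde r_0+2/\Gamma$. Induction gives
$$
\|\Delta e_i-(h,0)\|\le\gamma h\quad(i\le p),\qquad\gamma=C(c_0+\tilde r_0+1/\Gamma),
$$
and $\gamma$ can be made as small as we wish.

At index $p$ we have $\tilde t_p\ge c\tilde r_p$ and $B_z(\tilde e_p)\ge-C(\Gamma h)^3$. This follows from Lemma B.1 in the finite case, and from (1) and (4) in the trapping case. For small $\gamma$ and then small $h$,
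$$
B_z(e_p)=B_z(\tilde e_p)+2\tilde t_ph+h^2+O\big(\gamma h(\tilde r_p+h)\big)\ge h^2/2 .
$$
Also $t_p\ge h/2$ and $r_p\le(\Gamma+2)h$. Apply Lemma A.2(b) from $e_p$. ∎

**One segment serves many snapshots.** Fix a unit vector $\hat y\in\operatorname{int}K_0$, and put
$$
\Sigma(z_0,\rho)=\{z_0+\rho(\xi w+Y\hat y):|\xi|\le\chi(\hat y)+1\}.
$$
If $\|z-z_0\|\le c_1\rho$, its points have coordinates $e=\rho\big((\xi,\hat y)+O(c_1)+o(1)\big)$. For small $c_1$, the segment therefore contains a crossing of $P_0$ for every such $z$, and $r\asymp\rho$ along it.

*Proof of Theorem 3.1.* Take $\rho=R/c_1$, $\Sigma=\Sigma(x_c,\rho)$ and $\bar x=x_c+\rho Y\hat y$. For each $z\in\mathcal Z$, Lemma B.1 gives a point $\bar x+\varphi w\in\Sigma$ whose NR orbit satisfies (4). For small $R$, this orbit stays in $U$ and obeys $\|x_k-z\|\le2^{-2^k}$. This proves (a).

To prove continuity, we first show that the point is unique. Two distinct points of $\Sigma$ satisfy $\|\Delta y\|\le\gamma|\Delta t|$ with $\Delta t\ne0$, for a small fixed $\gamma$. If both orbits satisfy (4), then $t+\tilde t\ge c\varrho$, and (3) gives
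$$
|\Delta t'|\ge\frac{c\varrho}{s+\varrho}|\Delta t|,\qquad\|\Delta y'\|\le C(s+\varrho)|\Delta t'|\le\gamma|\Delta t'| .
$$
Since $\varrho'\le C\varrho^2$, the ratio $|\Delta t|/\varrho$ at least doubles at every step. But this ratio is at most $2$, a contradiction.

The conditions (4) are closed in $(z,x_0)$, because the map is jointly continuous on $\mathcal Z\times P_0$. So $\varphi$ is bounded with closed graph, hence continuous.

For (b), apply Lemma B.2 with $h=C_0\epsilon$ and $C_0$ large. Here $T_z^{-1}w=(1,0)+o(1)$, and (4) gives $2^p\le2\log_2(1/\epsilon)$. ∎

## C Proof of Theorem 3.2

Write $z=x_c+RY\zeta+O(R^2)w$. Since $s\asymp\sigma$, the random vector $\zeta$ has bounded support and bounded density, uniformly in $R$ and $\sigma_0$.

Let $\Pi$ be the orthogonal projection onto the normal space of $\mathcal A$. Then $x_0-z=R(v-\Pi Y\zeta)+O(R^2)$, where $v$ depends only on $\mathcal A$ and $\|v\|\le1$. Hence
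$$
r_0\le CR,\qquad B_z(e_0)=R^2\big(\pi(\zeta)+O(R)\big)
$$
for a polynomial $\pi$ of degree at most two.

The quadratic part of $\pi$ equals $q$ on $\{\zeta:\Pi Y\zeta=Y\zeta\}$, a subspace of codimension at most $\dim\mathcal A$. A form that vanishes on such a subspace has rank at most $2\dim\mathcal A$, so $q$ does not vanish there. By compactness of the Grassmannian, the subspace contains a unit vector $b$ with $|q(b)|\ge c$.

On every line parallel to $b$, the set $\{|\pi|\le2\beta\}$ has length at most $C\sqrt\beta$. For small fixed $\beta$, it therefore has probability at most $0.01$. Outside it, $|B_z(e_0)|\ge\beta R^2$ when $R$ is small. This gives both $|B_z(e_0)|\ge cr_0^2$ and $r_0\ge cR$, and Lemma A.2(a) applies. ∎

## D Proofs of Theorems 4.1 and 4.2 and Corollary 4.3

*Proof of Theorem 4.1(a).* We claim that for some $\beta>0$ and small $U$, every run $e_0,\dots,e_k$ in $U$ with $e_0\ne0$ has an index $i\le\min(k,m)$ such that
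$$
r_i\ge\beta r_0^{2^m},\qquad\text{and either }\ i=k\ \text{ or }\ |B_z(e_i)|\ge\beta r_i^2. \tag{5}
$$
Otherwise, take counterexamples with $\beta$ and the radius of $U$ tending to zero. We pass to subsequences freely, starting with $e_0/r_0\to E_0\ne0$.

Suppose that $i\le\min(k,m)$ and $e_l/r_0^{2^l}\to E_l\ne0$ for $l\le i$. Suppose also that for $l<i$, the vector $E_l$ is null and $Q(E_l)$ is the $y$-part of $E_{l+1}$. Failure of (5) forces $k>i$ and $B(E_i)=0$. So $E_0,\dots,E_i$ is a null chain, and $i<m$. Moreover $Q(E_i)\ne0$, since otherwise the chain could be extended forever by zeros. By (1),
$$
y_{i+1}=r_0^{2^{i+1}}\big(Q(E_i)+o(1)\big)+o(1)\,t_{i+1}.
$$
If $|t_{i+1}|/r_0^{2^{i+1}}\to\infty$, then $y_{i+1}=o(t_{i+1})$ and (5) holds at $i+1$. So the ratio is bounded, and we obtain $E_{i+1}\ne0$ with the same properties. The induction reaches $i=m$, a contradiction.

If (5) holds with $i=k$, then $r_k\le C\tau\le C/L$. Otherwise Lemma A.2(a) applies from $e_i$. In both cases $2^k\ge cr_0^{2^m}L$, which is the first assertion.

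A library that saves $j$ iterations must therefore come within $C2^{-j/2^m}$ of every point of $S\cap\mathcal Z$. This set has dimension $n-1$, which gives the second assertion. ∎

*Proof of Theorem 4.1(b).* Put $h=c2^{-j}$ with $c$ small. The solutions to be served lie within $C4^{-j}$ of $S$. For $m=0$, translate a $c'h$-net of them by $hw$, with $c'$ small, and apply Lemma A.2(b).

For $m\ge1$, put $\rho=c'h^{2^{-m}}$. Cover these solutions by $C\rho^{-(n-1)}$ balls of radius $c_1\rho$. For each center $z_0$, store points along $\Sigma(z_0,\rho)+hw$, spaced by a small multiple of $h$.

For small $c'$, the orbit of Lemma B.1 has $\tilde r_m\le h$, and $\tilde r_i\ge c\sqrt h>\Gamma h$ for $i<m$. Lemma B.2 then gives a stored start with $2^k\le ChL\le2^{-j}L$. The library has at most $C\rho^{-(n-2)}/h$ members. ∎

*Proof of Theorem 4.2.* Part (a) is Theorem 4.1 with $m=0$. If $F$ is quadratic, (2) has no remainder, and every NR step in $\mathbb R^n$ satisfies
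$$
2st'+2B_z(e,e')=B_z(e).
$$
Put $v=B_z(e)^{-1/2}$. The Cauchy–Schwarz inequality and $t'^2\le B_z(e')$ give $v'\le2v+2sv^2$. As in Lemma A.2(a), we obtain $2^k\ge cr_0L$, now without any restriction to $U$.

The upper bound in (b) is Theorem 4.1(b) with $m=1$. For the upper bound in (c), and under (A2) generally, apply Theorem 3.1(b) with $\epsilon=c2^{-j}/j$ to an $\epsilon$-net of $\Sigma+C_0\epsilon w$.

It remains to prove the lower bounds in (b) and (c). Put $\epsilon=2^{-j}$ and $\tau=\epsilon^2$. Fix one start $x_0$, and let $E$ be the set of $z\in S\cap\mathcal Z$ for which $2^k\le\epsilon L$. We bound the $(n-1)$-dimensional measure of $E$.

**Step 1: fast runs follow the null cone.** Fix a small $\eta>0$. By Lemma A.2(a), there is $A\ge1$ such that every iterate with $r_l>A\epsilon$ has $|B_z(e_l)|\le\eta r_l^2$, and in particular $|t_l|\le C\|y_l\|$. Let $p$ be the first index with $r_p\le A\epsilon$.

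For $1\le l<p$, (1) now gives $r_l\le Cr_{l-1}^2$ and $y_l=Q_z(e_{l-1})+O(r_{l-1}^3)$. As $e_{l-1}$ is nearly null, $q_z(y_l)$ has the sign that $q\circ Q$ has on the null cone, and $|q_z(y_l)|\ge cr_l^2$.

In case (b) this contradicts $|B_z(e_l)|\le\eta r_l^2$, so $p\le1$. In case (c) it gives
$$
|t_l|\ge cr_l,\qquad|t_{l+1}|\le C(\eta+r_l)r_l\qquad(1\le l<p). \tag{6}
$$
Quadratic decay also gives $2^p\le2j$.

**Step 2: runs of the same type stay together.** The *type* of $z$ records $p$ and the signs of $t_1,\dots,t_{p-1}$. When $p\ge1$, it also records a signed coordinate vector $b$ with $q(y_0,b)\ge cr_0$, which exists because $q$ is nondegenerate. There are $O(j)$ types, and $O(1)$ in case (b).

Parametrize $S$ by $z=x_c+Y\zeta+O(\|\zeta\|^2)w$. Take $z,\tilde z\in E$ of one type with $p\ge1$ and $\zeta-\tilde\zeta=\delta b$, where $\delta>0$. This $\delta$ is comparable to the one in (3), and
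$$
\Delta e_0=(0,-\delta b)+o(1)\delta .
$$
Put $a_l=\|\Delta e_l\|$. For $1\le l<p$, the equal signs give $|t_l+\tilde t_l|\ge c\varrho_l$. Use (3) and (6), and absorb small multiples of $a_l$ on the left. This yields first $a_l\le C(a_{l+1}+\|\Delta y_l\|+\varrho_l\delta)$, and then
$$
a_l\le C_3a_{l+1}+C_3\varrho_{l-1}(a_{l-1}+\delta).
$$
We also have $a_0\le2\delta$ and $a_p\le2A\epsilon$. Let $X=\max_{1\le l\le p}(2C_3)^la_l$. Quadratic decay gives $\max_{1\le l\le p}(2C_3)^l\varrho_{l-1}=o(1)$. Hence
$$
X\le2A(2C_3)^p\epsilon+X/2+o(1)(X+\delta),
$$
and so $a_1\le C(2C_3)^p\epsilon+o(1)\delta$.

**Step 3: each type is thin.** Apply the first line of (3) at index $0$. The term $q_z(y_0+\tilde y_0,\Delta y_0)$ has size at least $c\varrho_0\delta$. All other terms are bounded by $\varrho_0(Ca_1+o(1)\delta)$. Therefore $\delta\le C(2C_3)^p\epsilon$.

By Fubini's theorem along lines parallel to $b$, each type with $p\ge1$ has measure at most $C(2C_3)^p\epsilon\,(\operatorname{diam}E)^{n-2}$. The type with $p=0$ has measure $O(\epsilon^{n-1})$.

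In case (c), $E$ thus has measure at most $j^C\epsilon$. In case (b) there is no null chain of length $2$, so Theorem 4.1(a) gives $\operatorname{diam}E\le C\sqrt\epsilon$, and $E$ has measure $O(\epsilon^{n/2})$. The sets $E$ of a library must cover $S\cap\mathcal Z$, which proves both lower bounds. ∎

*Proof of Corollary 4.3.* Suppose statement 1 holds, and choose $y_-$ with $q(y_-)<0$. A strict chain of length one exists in all coordinates, so Theorem 4.1(b) gives statement 2. Now substitute
$$
x=\tilde x+\lambda\|\tilde x-x_c\|^2\,Yy_- .
$$
This leaves $J,w,\ell,Y$ and $B$ unchanged. On the null cone, it adds $\lambda\|tw+Yy\|^2y_-$ to $Q(t,y)$. For large $\lambda$, we get $q\circ Q<0$ on nonzero null vectors. Theorems 4.2(c) and 3.1 give statements 3 and 4.

If statement 1 fails, then $q\succ0$ in all coordinates. Theorem 4.2(a) excludes statements 2 and 3, since $n\ge3$. Any segment misses some point of $S\cap\mathcal Z$. At that solution, Theorem 4.1(a) gives $k\ge\log_2(1/\tau)-O(1)$ for every start on the segment, which excludes statement 4. ∎

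## E Proof of Proposition 5.1

**(a)** Normalize the slack voltage to $1$. Let $\mathcal L$ be the susceptance Laplacian with the slack bus deleted, and put $b=\mathcal L\mathbf 1$, which is nonnegative and nonzero. At zero angles the Jacobian is block diagonal. Its active power block is a grounded Laplacian and is nonsingular.

The reactive block is irreducible with nonpositive off-diagonal entries. By the Perron–Frobenius theorem, its eigenvalue of least real part is real and simple, with a positive left eigenvector $\ell$. This eigenvalue is positive at the flat state, so it vanishes at the first singular state.

Let $W$ be the symmetric part of $\operatorname{diag}(\ell)\mathcal L$. In terms of complex voltages $v$, the $\ell$-weighted sum of reactive injections is $v^*Wv-\sum_i\ell_ib_i\operatorname{Re}v_i$. It is stationary at the real vector $V>0$, so $2WV=\operatorname{diag}(\ell)b$.

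Pairing this identity with the positive eigenvector for the least eigenvalue of $W$ shows that $W\succ0$. Definiteness of the Hessian at a critical point does not depend on coordinates. After scaling $\ell$, we obtain (A1) and $B\succ0$.

**(b)** Use unit voltages, and number the lines $0,\dots,n$ around the ring. Give them the angle differences
$$
\alpha_0=\tfrac{2\pi}3,\qquad\alpha_1=\tfrac{5\pi}{12},\qquad\alpha_l=-\tfrac{13\pi}{12(n-1)}\quad(l\ge2),
$$
which sum to zero. Represent a displacement by its line differences $\xi_l$, with $\sum\xi_l=0$. Put $w_0=-1$, $w_1=1-\varepsilon$, and $w_l=\varepsilon/(n-1)$ for $l\ge2$. Choose the susceptances $b_l=1/(w_l\cos\alpha_l)$, which are positive.

The Jacobian is symmetric, with quadratic form $\sum\xi_l^2/w_l$. By Cauchy–Schwarz, it is positive semidefinite with kernel spanned by $w$. Scaling all angles by a factor in $[0,1)$ increases every cosine, so the Jacobian is positive definite on the way to the flat state.

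Next, $w^\top H[\xi,\xi]=-\sum\xi_l^2\tan\alpha_l$, and $\sum w_l^2\tan\alpha_l\to2$ as $\varepsilon\to0$. For small $\varepsilon$, (A1) therefore holds, and $B$ is a positive multiple of $\sum\xi_l^2\tan\alpha_l$. Exactly one coefficient is positive and the rest are negative, so $q\prec0$.

Finally, $H[\xi,\xi]=0$ forces $b_l\xi_l^2\sin\alpha_l$ to be independent of $l$. The sines take both signs, so $\xi=0$. Hence $Q\ne0$, and therefore $q\circ Q<0$, on nonzero null vectors.

**(c)** Let $\phi$ be the angle of the new bus, and put $\alpha=\theta_1-\phi$ and $\gamma=\phi-\theta_2$. Scale the lines so that each has maximum transfer $\kappa$. Dividing the new equation by $\kappa$ does not change NR, and it gives the system
$$
F^\kappa(x,\phi)=\big(F(x)+\kappa(\mathbf e_1\sin\alpha-\mathbf e_2\sin\gamma),\ f\big),\qquad f=\sin\gamma-\sin\alpha .
$$
Here $\mathbf e_i$ selects the active power equation of bus $i$, and is zero for the slack bus. Take $\theta_1-\theta_2\in(-\pi,\pi)$, and choose $\phi$ slightly off the midpoint. Then $f\ne0$ and $f_\phi=\cos\alpha+\cos\gamma>0$.

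At $\kappa=0$ the system is triangular. It has a fold with left null vector $(\ell,0)$ and $Y^0=\operatorname{diag}(Y,1)$. Write the enlarged $y$-variable as $(y,\psi)$. Then $q^0(y,\psi)=q(y)$, and the first $n-1$ components of $Q^0$ equal $Q(t,y)$. In the last component, $\psi^2$ has coefficient $a=-f/(2f_\phi)\ne0$.

The construction of Lemma A.1 is smooth in $\kappa$, so the fold persists and all these data change by $O(\kappa)$. The $\phi$-column of the Jacobian shows that the last entry of $\ell^\kappa$ is $\kappa(\ell_1\cos\alpha+\ell_2\cos\gamma)/f_\phi+O(\kappa^2)$. Consequently
$$
(\ell^\kappa)^\top\partial_\phi^2F^\kappa=-\kappa\,\frac{(\ell_1-\ell_2)\sin(\theta_1-\theta_2)}{f_\phi}+O(\kappa^2).
$$
The $O(\kappa)$ change in the last column of $Y^\kappa$ alters the $\psi^2$ coefficient only by $O(\kappa^2)$, because the $\phi$-direction lies in the kernel of $B^0$. The Braess inequality thus gives $b>0$ with
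$$
q^\kappa(y,\psi)=-b\kappa\psi^2+O\big(\|y\|^2+\kappa\|y\||\psi|+\kappa^2\psi^2\big).
$$

Take $K=\{\|y\|\le\kappa^{3/4}|\psi|\}$. On $K$ we have $q^\kappa=-b\kappa\psi^2(1+O(\sqrt\kappa))$, so $t=\sqrt{-q^\kappa}=O(\sqrt\kappa\,|\psi|)$. Therefore
$$
Q^\kappa(t,y,\psi)=\psi^2\big(O(\kappa),\ a+O(\sqrt\kappa)\big).
$$
For small $\kappa$ and $\psi\ne0$, this vector lies in the interior of $K$, which is (A2). ∎
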